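# SHORT PROOFS OF REGULARITY AND CONVERGENCE FOR CONVEX VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems of Bolza with proper, lower semicontinuous, convex costs are studied. A short proof is given of a theorem of Goebel: if the Hamiltonian has a globally Lipschitz gradient, then strong convexity of the terminal cost, and Lipschitz continuity of its gradient, each pass to the value function. The original explicit constants are recovered. Strong convexity is obtained by adding a total derivative to the Lagrangian, and the gradient bound by doing the same in the dual problem. Only textbook convex analysis and differential equations are used. Goebel's theorem on epi-convergence of value functions, for epi-convergent convex costs with uniform growth bounds, is also given a shorter proof, which rests on the Rockafellar–Wolenski duality theorem and needs no compactness in spaces of arcs.

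**Key words.** problem of Bolza, value function, strong convexity, Lipschitz gradient, conjugate duality, epi-convergence

**AMS subject classifications.** 49N60, 49N15, 49J45

## 1. Introduction.

Fix a time $T$ and proper, lower semicontinuous (l.s.c.), convex functions $g:\mathbb R^n\to\overline{\mathbb R}$ and $L:\mathbb R^{2n}\to\overline{\mathbb R}$. For $\tau\le T$, an *arc* on $[\tau,T]$ is an absolutely continuous function with values in $\mathbb R^n$. The *cost* of an arc and the *value function* are

$$
J(\tau,x)=\int_\tau^T L(x(t),\dot x(t))\,dt+g(x(T)),\qquad V(\tau,\xi)=\inf\{J(\tau,x)\mid x(\tau)=\xi\},
\tag{1}
$$

and the *Hamiltonian* is

$$
H(x,y)=\sup_{v}\{y\cdot v-L(x,v)\}.
\tag{2}
$$

Our main subject is Theorem 3.6 of Goebel [2]. It assumes that $\nabla H$ exists and is globally Lipschitz, and allows $L$ to be nonsmooth and infinite-valued. It concludes, with explicit constants, that $V(\tau,\cdot)$ has a Lipschitz gradient if $g$ does and is strongly convex if $g$ is.

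The proof in [2], the only one we know in this generality, starts from the description by Rockafellar and Wolenski [9] of the subdifferential of $V(\tau,\cdot)$ through the Hamiltonian flow. It treats quadratic terminal costs using a monotonicity property of pairs of trajectories from Rockafellar [7], and passes to general costs by comparison. Dynamic programming and a differential inequality for the best Lipschitz constant then produce the stated bounds.

Section 3 proves the theorem without these steps. We add the derivative of $\frac12\delta(t)|x(t)|^2$ to the Lagrangian and check that, for the function $\delta$ in the theorem, the sum is still convex. This proves strong convexity. Applied to the dual problem, which is set up in section 2, it produces a function with a Lipschitz gradient that agrees with $V$ along characteristics. The contraction principle then shows that characteristics reach every point.

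Adding the derivative of a quadratic form is a classical device, going back to Legendre. Zeidan [10] used the corresponding canonical transformation to make Hamiltonians locally concave-convex and so derive sufficient optimality conditions. Bansil and Mészáros [1] used it, with a constant coefficient and $C^2$ data, to reduce nonconvex problems to convex ones, for which they quote the known regularity. Closest to our strong convexity argument is Theorem 1.3 of Lin and Liu [4]. It propagates a convexity modulus for viscosity solutions of Neumann problems by the convex envelope method, and it assumes an inequality of the kind proved in Lemma 3.1 below. The dual problem is due to Rockafellar [5]. That duality exchanges the two halves of the theorem was observed in [2, Example 4.2], using the conjugacy theorem of [9]. We prove the part of that conjugacy needed in section 3 directly.

Section 4 treats the other principal result of [2], Theorem 4.6: under uniform growth bounds, epi-convergence of convex costs implies epi-convergence of value functions. Here we do quote the conjugacy theorem of [9], as [2] does. We also keep from [2] the idea of proving a one-sided estimate and applying it to both the primal and the dual problems; a precursor is credited there to Joly and Thelin [3]. The simplification is to obtain the estimate by testing against one fixed dual arc. This removes the fundamental kernels, the rescaling of time, weak compactness in $L^1$, semicontinuity of integral functionals, and the convergence theory of saddle functions.

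The standard facts on conjugate functions that we use are stated in section 5.

## 2. The dual problem.

All norms are Euclidean, and $f^*$ is the convex conjugate of $f$. In this section $H$ is assumed finite, as it will be in both theorems. Then $H$ is concave in $x$, convex in $y$, and continuous [6, Theorem 35.1], and biconjugation gives

$$
L(x,v)=\sup_y\{y\cdot v-H(x,y)\}.
\tag{3}
$$

In particular $L(x,v)\ge -H(x,0)$, so every arc has a well-defined cost in $(-\infty,+\infty]$.

The *dual problem* has the terminal cost $g^*$ and the Lagrangian

$$
\widetilde L(p,w)=L^*(-w,-p)=\sup_x\{H(x,-p)-w\cdot x\}.
\tag{4}
$$

Both are proper, l.s.c., and convex. They define $\widetilde J$ and $\widetilde V$ as in (1), and dualizing twice returns $g$ and $L$. By (4), $\widetilde L(p,\cdot)$ is the conjugate of the finite convex function $q\mapsto-H(-q,-p)$. The dual Hamiltonian is therefore

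$$
\widetilde H(p,q)=-H(-q,-p).
\tag{5}
$$

Formulas (3), (4) and the definition of $g^*$ give

$$
L(x,v)+p\cdot v\ge -H(x,-p),\qquad \widetilde L(p,w)+w\cdot x\ge H(x,-p),\qquad g(x)+g^*(p)\ge p\cdot x.
\tag{6}
$$

Given arcs $x$ and $p$ on $[\tau,T]$, add the first two inequalities with $v=\dot x$ and $w=\dot p$, integrate, and use the third at time $T$. The result is the weak duality inequality

$$
J(\tau,x)+\widetilde J(\tau,p)\ge p(\tau)\cdot x(\tau).
\tag{7}
$$

## 3. Strong convexity and Lipschitz gradients.

A function $f$ is *strongly convex with constant* $\delta>0$ if $f-\frac\delta2|\cdot|^2$ is convex. This is the normalization behind the constants in [2]; see Example 4.2 there. Throughout this section, $H$ is finite and differentiable, and $\nabla H$ is Lipschitz on $\mathbb R^{2n}$ with constant $K$.

**Lemma 3.1** (sheared Hamiltonian). *Let $\delta\ge0$ and $\kappa=2K\delta\sqrt{1+\delta^2}$. For every $y$, the function*

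$$
x\mapsto H(x,y-\delta x)-\tfrac\kappa2|x|^2
$$

*is concave.*

*Proof.* Take $x_1,x_2$, and put $h=x_1-x_2$ and $y_j=y-\delta x_j$. Concavity of $H(\cdot,y_2)$ and the Lipschitz bound give

$$
[\nabla_xH(x_1,y_1)-\nabla_xH(x_2,y_2)]\cdot h\le[\nabla_xH(x_1,y_1)-\nabla_xH(x_1,y_2)]\cdot h\le K\delta|h|^2 .
$$

The Lipschitz bound alone gives

$$
-\delta\,[\nabla_yH(x_1,y_1)-\nabla_yH(x_2,y_2)]\cdot h\le K\delta\sqrt{1+\delta^2}\,|h|^2 .
$$

Adding these, we see that $G(x)=H(x,y-\delta x)$ satisfies $[\nabla G(x_1)-\nabla G(x_2)]\cdot h\le\kappa|h|^2$, which is the claim. ∎

**Theorem 3.2** (regularity; Goebel [2, Theorem 3.6]). *Let $g$ and $L$ be proper, l.s.c., and convex, and let $H$ be finite and differentiable, with $\nabla H$ Lipschitz with constant $K$. Let $\tau\le T$.*

(a) *If $g$ is differentiable and $\nabla g$ is Lipschitz with constant $\gamma_0\ge0$, then $V(\tau,\cdot)$ is finite, convex, and differentiable, and its gradient is Lipschitz with constant*

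$$
\gamma(\tau)=\sinh\big(\operatorname{arsinh}\gamma_0+2K(T-\tau)\big).
$$

(b) *If $g$ is strongly convex with constant $\delta_0>0$, then $V(\tau,\cdot)$ is proper and strongly convex with constant*

$$
\delta(\tau)=1\big/\sinh\big(\operatorname{arsinh}(1/\delta_0)+2K(T-\tau)\big).
$$

Since $e^{\operatorname{arsinh}s}=s+\sqrt{1+s^2}$, these are the constants written in [2] as $(c^2-1)/(2c)$ and $2d/(d^2-1)$. They are continuous in $\tau$ and equal $\gamma_0$ and $\delta_0$ at $T$. The inequalities $\sinh s\le e^s/2$ and $\sqrt{1+s^2}\le1+s$, for $s\ge0$, give the further bounds stated there:

$$
\gamma(\tau)\le\big(\gamma_0+\tfrac12\big)e^{2K(T-\tau)},\qquad \delta(\tau)\ge\frac{2\delta_0}{2+\delta_0}\,e^{-2K(T-\tau)}.
$$

*Proof of* (b). Differentiation shows that $\dot\delta=2K\delta\sqrt{1+\delta^2}$. Put

$$
M_t(x,v)=L(x,v)+\delta(t)\,x\cdot v+\tfrac12\dot\delta(t)|x|^2 .
$$

Replacing $y$ by $y-\delta(t)x$ in (3) gives

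$$
M_t(x,v)=\sup_y\Big\{y\cdot v-\Big[H(x,y-\delta(t)x)-\tfrac12\dot\delta(t)|x|^2\Big]\Big\}.
$$

By Lemma 3.1, this is a supremum of convex functions of $(x,v)$, so $M_t$ is convex. Along an arc, the two terms added to $L$ form the derivative of $\frac12\delta(t)|x(t)|^2$. Hence

$$
J(\tau,x)-\tfrac12\delta(\tau)|x(\tau)|^2=\int_\tau^TM_t(x(t),\dot x(t))\,dt+\Big[g(x(T))-\tfrac12\delta_0|x(T)|^2\Big].
$$

The right side is a convex function of the arc. Its infimum subject to the linear constraint $x(\tau)=\xi$ is therefore convex in $\xi$, and this infimum is $V(\tau,\xi)-\frac12\delta(\tau)|\xi|^2$.

For properness, solve $\dot x=\nabla_yH(x,0)$ backward from a point $x(T)$ at which $g$ is finite. By (3), $L(x,\dot x)=-H(x,0)$, so this arc has finite cost. The same construction gives a dual arc of finite cost, and then (7) shows that $V(\tau,\cdot)>-\infty$. ∎

*Proof of* (a). We may assume $\gamma_0>0$, since the case $\gamma_0=0$ follows by letting the constant decrease to zero. By Fact 5.1, $g^*$ is strongly convex with constant $1/\gamma_0$. By (5), part (b) applies to the dual problem, so $\widetilde V(t,\cdot)$ is proper and strongly convex with constant $1/\gamma(t)$ for all $t\le T$. By Fact 5.1 again,

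$$
W_t=\widetilde V(t,\cdot)^*
$$

is finite, convex, and differentiable, and $\nabla W_t$ is Lipschitz with constant $\gamma(t)$. It remains to show that $V(\tau,\cdot)=W_\tau$.

Call a solution of

$$
\dot x=\nabla_yH(x,-p),\qquad \dot p=\nabla_xH(x,-p),\qquad p(T)=\nabla g(x(T))
$$

a *characteristic*. The vector field is Lipschitz with constant $K$, so each choice of $x(T)$ gives one characteristic on $(-\infty,T]$. The three equations are the conditions for equality in the three inequalities (6). Thus a characteristic $(x,p)$ gives equality in (7) at every initial time $t$. For all $\xi$, (7) and the definition of $W_t$ give

$$
V(t,\xi)\ge W_t(\xi)\ge p(t)\cdot\xi-\widetilde J(t,p).
$$

At $\xi=x(t)$ the right side equals $J(t,x)\ge V(t,x(t))$, so both inequalities are equalities there. Consequently,

$$
V(t,x(t))=W_t(x(t)),\qquad p(t)=\nabla W_t(x(t)).
\tag{8}
$$

Say that a time $s$ is *covered* if every $\xi\in\mathbb R^n$ equals $x(s)$ for some characteristic. The time $T$ is covered, and by (8) it suffices to show that $\tau$ is. Choose $\varepsilon>0$ with

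$$
\lambda=(e^{K\varepsilon}-1)\sqrt{1+\gamma(\tau)^2}<1 .
$$

Suppose that $s\in[\tau,T]$ is covered, and let $t\in[s-\varepsilon,s]$. The characteristic with $x(s)=\xi$ is unique, because $p(s)=\nabla W_s(\xi)$. Write its position at time $t$ as $x(t)=\xi+D(\xi)$.

Let $z$ be the difference of the characteristics $(x,p)$ determined by $\xi_1$ and $\xi_2$. Then $|\dot z|\le K|z|$. Gronwall's inequality, (8), and $\gamma(s)\le\gamma(\tau)$ give

$$
|D(\xi_1)-D(\xi_2)|\le|z(t)-z(s)|\le(e^{K\varepsilon}-1)|z(s)|\le\lambda|\xi_1-\xi_2| .
$$

For any $\xi'$, the contraction $\xi\mapsto\xi'-D(\xi)$ has a fixed point, and the corresponding characteristic has $x(t)=\xi'$. So $t$ is covered. Finitely many such steps lead from $T$ to $\tau$. ∎

This completes the proof of Theorem 3.2. The constants came only from Lemma 3.1, so an improvement of that lemma improves them.

*Remark* 3.3 (best constants for $\gamma_0\ge1$ and for $\delta_0\le1$). When $\delta\le1$, Lemma 3.1 holds with $\kappa=2K\delta$. Mollification preserves concavity-convexity and the constant $K$, so it is enough to check this for smooth $H$. Given $h$, put

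$$
a=h\cdot\nabla^2_{xx}H\,h\le0,\qquad b=h\cdot\nabla^2_{xy}H\,h,\qquad c=h\cdot\nabla^2_{yy}H\,h\ge0 .
$$

The second derivative of $H$ in the direction $(h,-\delta h)$ is

$$
a-2\delta b+\delta^2c\le\delta(a-2b+c)\le2K\delta|h|^2,
$$

since $a-2b+c$ is the second derivative in the direction $(h,-h)$. The proof above now gives $\delta(\tau)=\delta_0e^{-2K(T-\tau)}$ if $\delta_0\le1$, and $\gamma(\tau)=\gamma_0e^{2K(T-\tau)}$ if $\gamma_0\ge1$. These values are attained for $H(x,y)=\mp K\,x\cdot y$, where $V(\tau,\xi)=g(e^{\mp K(T-\tau)}\xi)$. The example $H(x,y)=x\cdot y$ appears in [2].

## 4. Convergence of value functions.

We now drop the smoothness of $H$ and use the growth conditions of [9]. Call a proper, l.s.c., convex Lagrangian $L$ *admissible* if the following hold.

- There is a constant $\rho_0$ such that, for every $x$, the set $\{v\mid L(x,v)<\infty\}$ is nonempty and its distance from the origin is at most $\rho_0(1+|x|)$.
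- There are constants $\alpha,\beta\ge0$ and a proper nondecreasing function $\theta$ on $[0,\infty)$, with $\theta(s)/s\to\infty$ as $s\to\infty$, such that $L(x,v)\ge\theta\big((|v|-\alpha|x|)_+\big)-\beta|x|$ for all $x,v$.

Here $s_+=\max\{s,0\}$. The first condition gives $H>-\infty$ and the second gives $H<\infty$, so section 2 applies.

We quote the following result about a single problem. It is stated in [9] for initial costs, and reversing time gives the form below.

**Theorem 4.1** (conjugacy; Rockafellar and Wolenski [9]). *If $L$ is admissible, then so is $\widetilde L$. If also $g$ is proper, l.s.c., and convex, then for each $\tau\le T$ the functions $V(\tau,\cdot)$ and $\widetilde V(\tau,\cdot)$ are proper, l.s.c., convex, and conjugate to each other.*

Functions $f_i$ *epi-converge* to $f$ if, at each $x$, one has $\liminf f_i(x_i)\ge f(x)$ for all sequences $x_i\to x$, and $f_i(x_i)\to f(x)$ for at least one such sequence. Objects built from costs $g_i,L_i$ will carry the index $i$.

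**Theorem 4.2** (epi-convergence; Goebel [2, Theorem 4.6]). *Let $g_i,g,L_i,L$ be proper, l.s.c., and convex, with $g_i$ epi-converging to $g$ and $L_i$ to $L$. Suppose that $\underline L\le L_i\le\overline L$ for all $i$, where $\underline L$ and $\overline L$ are admissible. If $\tau_i\to\tau$ in $(-\infty,T]$, then $V_i(\tau_i,\cdot)$ epi-converges to $V(\tau,\cdot)$ and $\widetilde V_i(\tau_i,\cdot)$ to $\widetilde V(\tau,\cdot)$. Also, $V_i$ and $\widetilde V_i$ epi-converge to $V$ and $\widetilde V$ on $(-\infty,T]\times\mathbb R^n$.*

The bounds pass to the limit, so $\underline L\le L\le\overline L$. Thus $L$ and all the $L_i$ are admissible. Put $\ell=\sup_i(T-\tau_i)$.

**Lemma 4.3** (uniform estimates). *Under the assumptions of Theorem 4.2, the following hold.*

(a) *There is a constant $C$ such that, for all large $i$ and all arcs $x$ on $[\tau_i,T]$,*

$$
J_i(\tau_i,x)\ge\|x\|_\infty-C(1+|x(\tau_i)|).
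$$

(b) *For all $R,\varepsilon>0$, one has $H_i\le H+\varepsilon$ on $\{|x|\le R,\ |y|\le R\}$ when $i$ is large.*

*Proof.* By the growth of $\underline L$, for each $m>0$ there is $c_m\ge0$ such that, for all $i,x,v$,

$$
L_i(x,v)\ge m(|v|-\alpha|x|)_+-\beta|x|-c_m .
\tag{9}
$$

By Fact 5.3, $g_i^*$ epi-converges to the proper function $g^*$, so $g_i^*(\eta_i)$ has a finite limit for some convergent sequence $\eta_i$. Since $g_i(x)\ge\eta_i\cdot x-g_i^*(\eta_i)$, there is $\rho\ge0$ with $g_i\ge-\rho(1+|\cdot|)$ for large $i$.

Given an arc, put $I=\int_{\tau_i}^T(|\dot x|-\alpha|x|)_+\,dt$. Gronwall's inequality and (9) give, respectively,

$$
\|x\|_\infty\le e^{\alpha\ell}(|x(\tau_i)|+I),\qquad J_i(\tau_i,x)\ge mI-(\beta\ell+\rho)\|x\|_\infty-c_m\ell-\rho .
$$

The choice $m=e^{\alpha\ell}(1+\beta\ell+\rho)$ proves (a).

If (b) fails, then along a subsequence there are points $(x_i,y_i)\to(x,y)$ of the given set and vectors $v_i$ with

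$$
y_i\cdot v_i-L_i(x_i,v_i)>H(x_i,y_i)+\varepsilon .
$$

The right side converges, so (9) with $m=R+1$ shows that the $v_i$ are bounded. For a cluster point $v$, epi-convergence gives $y\cdot v-L(x,v)\ge H(x,y)+\varepsilon$. This contradicts (2). ∎

*Proof* (Theorem 4.2). Fix $a\in\mathbb R^n$ and put

$$
\varphi_i=\inf_\xi\big\{V_i(\tau_i,\xi)+\tfrac12|\xi-a|^2\big\},\qquad \varphi=\inf_\xi\big\{V(\tau,\xi)+\tfrac12|\xi-a|^2\big\}.
$$

Define $\widetilde\varphi_i$ and $\widetilde\varphi$ in the same way from the dual value functions. By Theorem 4.1 and Fact 5.2, these numbers are finite and

$$
\varphi_i+\widetilde\varphi_i=\tfrac12|a|^2=\varphi+\widetilde\varphi .
\tag{10}
$$

It suffices to prove

$$
\liminf\varphi_i\ge\varphi .
\tag{11}
$$

Indeed, the dual data also satisfy the hypotheses of the theorem, by Fact 5.3, Theorem 4.1, and the fact that conjugacy reverses inequalities. So (11) also gives $\liminf\widetilde\varphi_i\ge\widetilde\varphi$, and (10) forces $\varphi_i\to\varphi$. Since $a$ is arbitrary, Fact 5.3 yields the epi-convergence of $V_i(\tau_i,\cdot)$ and $\widetilde V_i(\tau_i,\cdot)$. Joint epi-convergence follows by using arbitrary $\tau_i\to\tau$ for the lower bound and $\tau_i=\tau$ for its attainment.

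To prove (11), assume that the lower limit is less than $+\infty$, and pass to a subsequence along which it is a limit. Choose arcs $x_i$ with

$$
J_i(\tau_i,x_i)+\tfrac12|x_i(\tau_i)-a|^2\le\varphi_i+1/i .
\tag{12}
$$

By Lemma 4.3(a), these arcs are uniformly bounded. We may assume that $x_i(T)$ converges to a point $\zeta$.

Let $p$ be any arc on $[\tau,T]$ with $\widetilde J(\tau,p)<\infty$. Since $\tau_i$ may be less than $\tau$, we extend $p$ slightly to the left. Take an $n$-simplex with $p(\tau)$ in its interior. At each vertex $p_j$ choose $w_j$ with $\widetilde L(p_j,w_j)<\infty$, and let $A$ be the affine map with $A(p_j)=w_j$. By convexity, $q\mapsto\widetilde L(q,A(q))$ is bounded above on the simplex. Solving $\dot p=A(p)$ backward from $p(\tau)$ for a short time therefore extends $p$ with finite cost, and $\widetilde J(\tau_i,p)\to\widetilde J(\tau,p)$.

Now repeat the derivation of (7) for $x_i$ and $p$. By Lemma 4.3(b), uniformly in $t$,

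$$
L_i(x_i,\dot x_i)+p\cdot\dot x_i\ge-H_i(x_i,-p)\ge-H(x_i,-p)-o(1).
$$

The second inequality in (6) is unchanged. In place of the third we have

$$
\liminf\big[g_i(x_i(T))+g^*(p(T))-p(T)\cdot x_i(T)\big]\ge g(\zeta)+g^*(p(T))-p(T)\cdot\zeta\ge0 .
$$

Therefore

$$
J_i(\tau_i,x_i)+\widetilde J(\tau_i,p)\ge p(\tau_i)\cdot x_i(\tau_i)-o(1).
$$

Combine this with (12) and the inequality $\eta\cdot\xi+\frac12|\xi-a|^2\ge\frac12|a|^2-\frac12|\eta-a|^2$, valid for all $\xi,\eta$. We obtain

$$
\lim\varphi_i\ge\tfrac12|a|^2-\Big[\widetilde J(\tau,p)+\tfrac12|p(\tau)-a|^2\Big].
$$

The supremum of the right side over $p$ is $\frac12|a|^2-\widetilde\varphi=\varphi$. This proves (11). ∎

## 5. Facts from convex analysis.

The following are standard statements about functions on a Euclidean space. Section 3 uses only the first.

**Fact 5.1** (strong convexity under conjugacy; [8, Proposition 12.60]). *Let $f$ be proper and convex, and let $\sigma>0$. If $f$ is strongly convex with constant $1/\sigma$, then $f^*$ is finite and differentiable, and $\nabla f^*$ is Lipschitz with constant $\sigma$. If $f$ is finite and differentiable and $\nabla f$ is Lipschitz with constant $\sigma$, then $f^*$ is strongly convex with constant $1/\sigma$.*

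The usual statement takes $f$ to be l.s.c. Replacing $f$ by its closure preserves properness, the strong convexity constant, and $f^*$, so that assumption can be omitted.

For a proper, l.s.c., convex $f$, the *Moreau envelope* is $ef(a)=\inf_x\{f(x)+\frac12|x-a|^2\}$.

**Fact 5.2** (Moreau's identity; [6, Theorem 31.5]). *For such $f$, the functions $ef$ and $e(f^*)$ are finite, and $ef+e(f^*)=\frac12|\cdot|^2$.*

**Fact 5.3** (tests for epi-convergence). *For proper, l.s.c., convex $f_i$ and $f$, the following are equivalent:*

(a) *$f_i$ epi-converges to $f$;*

(b) *$f_i^*$ epi-converges to $f^*$;*

(c) *$ef_i$ converges pointwise to $ef$.*

The equivalence of (a) and (b) is Wijsman's theorem [8, Theorem 11.34]. Since the envelopes are finite and convex, (c) is equivalent to their epi-convergence [8, Theorem 7.17]. Their conjugates are $f_i^*+\frac12|\cdot|^2$ and $f^*+\frac12|\cdot|^2$, so Wijsman's theorem also identifies (c) with (b).
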